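\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\gkj}{g_{\rm KJ}}
\newcommand{\hwc}{h_{\rm WC}}

\title{Identifiability of Mixtures of Kato--Jones Distributions\\ Using Poles and Residues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Nagasaki, Kato, Nakanishi and Jones that their reparametrized mixtures of Kato--Jones distributions are identifiable.
The mixture density is a rational function of $e^{i\theta}$ with one pole in the unit disc for each non-uniform component.
The position and residue of that pole give the four parameters of the component explicitly.
The proof needs no trigonometric moments, limits or induction.
We also recover the two theorems of the same authors on skewness, one of them without its arithmetic assumption.
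\end{abstract}

\section{Introduction}

Times of day are naturally regarded as points on a circle, and their distributions often have several asymmetric peaks.
Road traffic, with its morning and evening rush hours, is an example.
\citet{nag} modelled such data by mixtures of the four-parameter distributions of \citet{kat15}.
The fitted components can be interpreted only if the mixture determines them.
This fails for the original parameters, because uniform mass can be moved from one component to another.
\citet{nag} therefore collected that mass in a separate component.
Their main theoretical result, Theorem 3 in the revised version of their paper, is that the resulting family is identifiable, even when the number of components is unknown.

There is a substantial literature on the identifiability of finite mixtures.
\citet{tei63} separated components by the limiting behaviour of their transforms, and \citet{hol04} developed this approach for the circle.
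\citet{miy19} combined it with Diophantine approximation to treat asymmetric circular families.
The proof of \citet{nag}, which is the only proof of their theorem known to us, belongs to this line of work.
It removes one component at a time by studying trigonometric moments of increasing order.

In this paper, we work with the density itself.
It extends to a rational function on the complex plane, and all the parameters can be read from the poles of that function at once.
The ingredients are classical.
Complex parameters are standard for the wrapped Cauchy distribution \citep{mcc96}, and the link between sums of geometric sequences and the roots of a polynomial goes back to \citet{pro}.
Complex variables have also been used for other mixtures.
As we recall it, the argument of \citet{ken83} for directional exponential families continues the angle to complex values.
\citet{fra24} use a theorem of Borel from complex analysis, and a recent preprint on logistic mixtures separates components at their complex singularities \citep{logi}.
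Our contribution is the observation that, for Kato--Jones mixtures, one partial fraction identity is enough.

Section \ref{sec:model} defines the mixtures and gives this identity.
The identifiability theorem is stated in Section \ref{sec:id}, and the identity is applied to skewness in Section \ref{sec:skew}.
Section \ref{sec:comp} compares our argument with those based on moments, and Section \ref{sec:conc} sums up.
Proofs are collected in Appendix A, of which A.1 and A.2 form the whole proof of identifiability.

\section{Model} \label{sec:model}

\subsection{Definition of the model}

The Kato--Jones distribution has density
\begin{equation} \label{eq:kj}
\gkj(\theta;\mu,\gamma,\lambda,\rho)=\frac{1}{2\pi}\left\{1+2\gamma\,\frac{\cos(\theta-\mu)-\rho\cos\lambda}{1+\rho^2-2\rho\cos(\theta-\mu-\lambda)}\right\},\quad 0\le\theta<2\pi,
\end{equation}
where $\mu,\lambda\in[0,2\pi)$, $0\le\rho<1$ and $0\le\gamma\le(1-\rho^2)/\{2(1-\rho\cos\lambda)\}$.
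The reparametrized mixture of \citet{nag} consists of $m$ such components, each with $\gamma$ at its upper bound, and a uniform component:
\begin{equation} \label{eq:mix}
f(\theta;\Psi)=\sum_{k=1}^m\pi'_k\,\gkj(\theta;\mu_k,\bar\gamma_k,\lambda_k,\rho_k)+\frac{\pi'_{m+1}}{2\pi},
\qquad
\bar\gamma_k=\frac{1-\rho_k^2}{2(1-\rho_k\cos\lambda_k)}.
\end{equation}
(Their display has a superfluous factor $1/(2\pi)$ before the sum. Their likelihood, moments and proof all refer to (\ref{eq:mix}).)
The parameter space $\Omega$ is the set of all vectors
\[
\Psi=(\mu_1,\ldots,\mu_m,\rho_1,\ldots,\rho_m,\lambda_1,\ldots,\lambda_m,\pi'_1,\ldots,\pi'_{m+1}),\quad m\in\mathbb N,
\]
such that
\[
\mu_k,\lambda_k\in[0,2\pi),\qquad 1>\rho_1>\cdots>\rho_m>0,\qquad \pi'_1,\ldots,\pi'_{m+1}>0,\qquad \sum_{k=1}^{m+1}\pi'_k=1.
\]
Note that $m$ varies over $\Omega$ and that every $\bar\gamma_k$ is positive.

\subsection{Components of the mixture}

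Write $z^*$ for the complex conjugate of $z$.
Each component has the following expression, which is verified in Appendix A.1.

\begin{prop} \label{prop:pf}
Let $w=e^{i\theta}$ and $z=\rho e^{i(\mu+\lambda)}$. Then
\begin{equation} \label{eq:pf}
2\pi\,\gkj(\theta;\mu,\gamma,\lambda,\rho)=1+\frac{\gamma e^{i\mu}}{w-z}+\frac{\gamma e^{-i\mu}\,w}{1-z^*w}.
\end{equation}
\end{prop}

The right-hand side is a rational function of $w$, so it has a meaning away from the circle.
If $\gamma>0$, its only pole in the disc $|w|<1$ is $z$, with residue $\gamma e^{i\mu}$.
These terms are used in their algebraic sense: the residue of a rational function $R$ at a simple pole $z$ is the value of the rational function $(w-z)R(w)$ at $w=z$.

\section{Identifiability} \label{sec:id}

\subsection{Reparametrization by poles and residues}

Proposition \ref{prop:pf} suggests describing the $k$th component of (\ref{eq:mix}), together with its weight, by the two complex numbers
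\begin{equation} \label{eq:za}
z_k=\rho_ke^{i(\mu_k+\lambda_k)},\qquad a_k=\pi'_k\bar\gamma_ke^{i\mu_k}.
\end{equation}
These turn out to be the poles in the disc and the residues of the whole mixture.
This gives Theorem 3 of \citet{nag}, which we prove in Appendix A.2.

\begin{theorem} \label{thm:id}
The family (\ref{eq:mix}) is identifiable on $\Omega$.
That is, if $\Psi,\tilde\Psi\in\Omega$ have $m$ and $\tilde m$ non-uniform components and define the same distribution, then $m=\tilde m$ and $\Psi=\tilde\Psi$.
\end{theorem}

\subsection{Discussion}

The proof uses less than the theorem assumes.
First, the two densities need only agree at infinitely many angles, for example on an arc.
Second, the uniform weight $\pi'_{m+1}$ may be zero.
Third, the strict ordering of the $\rho_k$ serves only to make the $z_k$ distinct and to label them.
If ties among the $\rho_k$ are allowed but the $z_k$ within each mixture remain distinct, the same proof gives identifiability up to a permutation of the components.

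Distinctness of the $z_k$ cannot be dropped, because residues at a common pole add.
For example, take $m=2$, $\rho_1=\rho_2=1/2$, $(\mu_1,\lambda_1)=(\pi/3,5\pi/3)$, $(\mu_2,\lambda_2)=(5\pi/3,\pi/3)$ and $\pi'_1=\pi'_2=1/3$.
Then $z_1=z_2=1/2$ and $a_1+a_2=1/6$.
The mixture with $m=1$, $\rho_1=1/2$, $\mu_1=\lambda_1=0$ and $\pi'_1=2/9$ has the same pole and residue, and hence the same density.

\section{Application to skewness} \label{sec:skew}

The other two theorems of \citet{nag} restrict the ways in which a Kato--Jones density can be a mixture of symmetric densities.
Neither is needed for Theorem \ref{thm:id}, but both follow quickly from Proposition \ref{prop:pf}, as shown in Appendices A.3 and A.4.
In this section $\gkj$ is the density (\ref{eq:kj}), and $\pi_1,\ldots,\pi_m$ are positive weights with sum 1.

Their Theorem 2 concerns the wrapped Cauchy density
\[
\hwc(\theta;\mu,\rho)=\gkj(\theta;\mu,\rho,0,\rho)=\frac{1}{2\pi}\,\frac{1-\rho^2}{1+\rho^2-2\rho\cos(\theta-\mu)}.
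\]

\begin{theorem} \label{thm:wc}
If $\rho>0$ and $\gkj(\theta)=\sum_{k=1}^m\pi_k\hwc(\theta;\mu_k,\rho_k)$ with $0\le\rho_k<1$, then
\begin{equation} \label{eq:wc}
\gkj(\theta)=\frac{\gamma}{\rho}\,\hwc(\theta;\mu,\rho)+\left(1-\frac{\gamma}{\rho}\right)\frac{1}{2\pi}.
\end{equation}
\end{theorem}

Their Theorem 1 allows general symmetric components, but imposes a rationality condition on the angles $\mu_k-\mu-\lambda$.
That condition can be removed by combining their comparison of moments with simultaneous approximation, as used by \citet[Lemma 8]{miy19}.

\begin{theorem} \label{thm:sym}
For $k=1,\ldots,m$, let $h_k$ be a circular density which is symmetric about $\mu_k$ and satisfies
$\xi_{k,p}=\int_0^{2\pi}\cos\{p(\theta-\mu_k)\}h_k(\theta)\,d\theta>0$ for all $p\in\mathbb N$.
If $\gkj=\sum_{k=1}^m\pi_kh_k$, then $\lambda=0$, so that $\gkj$ is symmetric about $\mu$.
\end{theorem}

\section{Comparison with other proofs} \label{sec:comp}

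The proof of Theorem \ref{thm:id} in \citet[Appendix D.4]{nag} has five stages.
It quotes the trigonometric moments of all orders from \citet{kat15}.
It matches the largest values of $\rho_k$ by letting the order tend to infinity.
It matches the corresponding angles and weights by Ces\`aro averaging, with a lemma of \citet{hol04}.
It then cancels that component and proceeds by induction.
Finally, a further limiting argument excludes $m\ne\tilde m$.

One could shorten that proof in the manner of Prony's method.
The $p$th moment of the mixture is $\sum_ka_kz_k^{p-1}$, so one can merge the two lists of points $z_k$ and $\tilde z_k$ and invert a Vandermonde matrix.
This route still requires the moments to be calculated, and then a linear independence argument to extract $z_k$ and $a_k$ from them.

Both steps are avoidable.
The moments arise by expanding the fractions in (\ref{eq:pf}) in geometric series, and $z_k$ and $a_k$ are already visible before the expansion is made.
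Beyond that identity, our proof uses only the fact that a non-zero polynomial has finitely many roots.
The number of components requires no separate treatment, since it is the number of poles in the disc.

\section{Conclusion} \label{sec:conc}

A reparametrized mixture of Kato--Jones densities is a rational function written in partial fractions, and its parameters are a recoding of the poles and residues inside the unit disc.
This proves identifiability on the whole parameter space of \citet{nag}, with explicit formulae for the parameters.
It also explains why their reparametrization is needed: the weight and the concentration of a component enter the residue only through their product.

\appendix
\section*{Appendix A.\quad Proofs}

\subsection*{A.1.\quad Proof of Proposition \ref{prop:pf}}

We have
\[
|w-z|^2=1+\rho^2-2\rho\cos(\theta-\mu-\lambda),\qquad
\operatorname{Re}\{e^{i\mu}(w-z)^*\}=\cos(\theta-\mu)-\rho\cos\lambda.
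\]
Hence (\ref{eq:kj}) reads $2\pi\gkj=1+2\operatorname{Re}\{\gamma e^{i\mu}/(w-z)\}$.
Since $w^*=1/w$, the conjugate of $\gamma e^{i\mu}/(w-z)$ is $\gamma e^{-i\mu}w/(1-z^*w)$, and (\ref{eq:pf}) follows. \hfill$\Box$

\subsection*{A.2.\quad Proof of Theorem \ref{thm:id}}

Define $z_k$ and $a_k$ by (\ref{eq:za}).
As the weights sum to 1, identity (\ref{eq:pf}) gives $2\pi f(\theta;\Psi)=R(e^{i\theta})$, where
\[
R(w)=1+\sum_{k=1}^m\frac{a_k}{w-z_k}+\sum_{k=1}^m\frac{a_k^*\,w}{1-z_k^*w}.
\]
Define $\tilde R$ from $\tilde\Psi$ in the same way.
The two densities agree almost everywhere, so the numerator of $R-\tilde R$ is a polynomial with infinitely many roots.
Thus $R=\tilde R$ as rational functions, and it remains to read $\Psi$ from $R$.

The last sum has no pole in the disc $|w|<1$, since $|z_k^*w|<1$ there.
In the first sum, the $z_k$ are distinct points of the disc and the $a_k$ are non-zero.
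Therefore $R$ has exactly $m$ poles in the disc.
In decreasing order of modulus they are $z_1,\ldots,z_m$, and their residues are $a_1,\ldots,a_m$.
Since $\rho_k>0$ and $\pi'_k\bar\gamma_k>0$, equation (\ref{eq:za}) gives, with arguments taken in $[0,2\pi)$,
\[
\rho_k=|z_k|,\qquad \mu_k=\arg a_k,\qquad \lambda_k=\arg\frac{z_k}{a_k},\qquad
\pi'_k=\frac{2(1-\rho_k\cos\lambda_k)}{1-\rho_k^2}\,|a_k|,
\]
and $\pi'_{m+1}=1-\sum_{k=1}^m\pi'_k$.
Hence $R$ determines $m$ and $\Psi$, so that $m=\tilde m$ and $\Psi=\tilde\Psi$. \hfill$\Box$

\subsection*{A.3.\quad Proof of Theorem \ref{thm:wc}}

If $\gamma=0$, both sides of (\ref{eq:wc}) equal $1/(2\pi)$.
Let $\gamma>0$, and put $z=\rho e^{i(\mu+\lambda)}$ and $z_k=\rho_ke^{i\mu_k}$.
Multiply the assumed equality by $2\pi$ and apply (\ref{eq:pf}) to every term.
As in A.2, the two sides are the same rational function, and comparing residues at $z$ gives
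\[
\gamma e^{i\mu}=z\sum_{k:\,z_k=z}\pi_k .
\]
Thus $(\gamma/\rho)e^{-i\lambda}$ is real and non-negative, so $\lambda=0$.
For $\lambda=0$, expression (\ref{eq:kj}) is an affine function of $\gamma$ which equals $1/(2\pi)$ at $\gamma=0$ and $\hwc(\theta;\mu,\rho)$ at $\gamma=\rho$.
This is (\ref{eq:wc}). \hfill$\Box$

\subsection*{A.4.\quad Proof of Theorem \ref{thm:sym}}

On $|w|=1$ we have the uniformly convergent expansion $(w-z)^{-1}=\sum_{p\ge1}z^{p-1}w^{-p}$, with $0^0=1$, while the last term of (\ref{eq:pf}) expands in positive powers of $w$.
Hence $\int_0^{2\pi}e^{ip\theta}\gkj(\theta)\,d\theta=\gamma e^{i\mu}z^{p-1}$ for $p\in\mathbb N$.
By symmetry, the corresponding moment of $h_k$ is $\xi_{k,p}e^{ip\mu_k}$.
Equating moments and multiplying by $e^{-ip(\mu+\lambda)}$, we obtain
\begin{equation} \label{eq:sector}
\gamma\rho^{p-1}e^{-i\lambda}=\sum_{k=1}^m\pi_k\xi_{k,p}\,e^{ip\delta_k},\qquad \delta_k=\mu_k-\mu-\lambda,\quad p\in\mathbb N.
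\end{equation}

Fix $0<\varepsilon<\pi/2$.
The sector $S_\varepsilon=\{re^{it}:r>0,\ |t|<\varepsilon\}$ is closed under addition.
Partition the circle into finitely many arcs of length less than $\varepsilon$.
By the pigeonhole principle, there are positive integers $n<n'$ such that, for each $k$, the points $e^{in\delta_k}$ and $e^{in'\delta_k}$ lie in the same arc.
For $p=n'-n$, every term on the right of (\ref{eq:sector}) lies in $S_\varepsilon$, and hence so does the left-hand side.
It follows that $\gamma\rho^{p-1}>0$ and $e^{-i\lambda}\in S_\varepsilon$.
Since $\varepsilon$ can be arbitrarily small, $\lambda=0$. \hfill$\Box$

\end{document}
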